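# Retrieval states drift anomalously at the onset of chaos in sparse attractor networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attractor network that keeps learning rewrites the synapses that support its older memories. Pereira-Obilinovic, Aljadeff and Brunel found that in a sparse rate network of this kind, a memory can turn from a fixed point into a chaotic state as it ages. We follow one memory through its life and ask how its pattern of time-averaged firing rates changes. For effective gain above one, we show that the mean field retrieval state is unique and becomes chaotic at most once, and we compute the correlation between the patterns at any two ages. Away from the onset of chaos, a small age difference $\delta$ lowers this correlation by $(T^2-1)\delta/\tau$. Here $\tau$ is the forgetting time and $T$ is the mean field correlation time of fluctuations within a trial. The drift rate diverges at the onset, with an amplitude twice as large on the chaotic side. At the onset the correlation falls as $\sqrt\delta$, and the time-averaged input to a neuron is locally a fractional Brownian motion of index $1/4$. We prove these laws for networks of $N\to\infty$ neurons with $K\to\infty$ inputs each and $K\le(\log N)^{3/2}$. They hold for all long recall trials that start from a locally defined initial condition and display the stationary mean field statistics. We construct such trials for every retrieval state, but do not prove that a simple cue produces one. We also give a high-gain example in which the older of two chaotic memories fluctuates more slowly.

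## I. Introduction

In an attractor network, a memory is recalled when the activity settles into a state correlated with a stored pattern [1]. If synapses slowly decay, the network can keep storing new patterns at the cost of old ones [2]. Pereira-Obilinovic, Aljadeff and Brunel [3] analyzed this situation in a sparse network of rate units, using the dynamic mean field theory (DMFT) of Refs. [4,5]. In a range of forgetting times, they found that recent memories are fixed points while older ones are chaotic.

Their theory gives the statistics of a retrieval state at one age. It does not say how the states of one memory at two ages are related, neuron by neuron. This relation is what long-term recordings measure, and its gradual decay is called representational drift [6]. Ongoing storage has been proposed as a cause of drift [7]. The model of Ref. [3] raises a more specific question: what happens to the representation of a memory as it passes through its own transition to chaos?

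One might expect a chaotic memory to have no lasting representation, since a small change of the synapses changes its trajectory completely. We find instead that its time-averaged pattern is reproducible and drifts at a finite rate. That rate is fixed by the correlation time of the chaotic fluctuations. The exception is the age at which chaos begins, where the drift is singular.

We first solve the DMFT equations over the whole life of a memory (Theorem 1). We then derive the drift law and its singularity from an equation for two ages (Theorem 2). Finally, we prove that this equation describes stationary recall trials of the very sparse network, and that such trials exist in both phases (Theorem 3).

## II. Model

We use the network of Ref. [3]. The input currents obey

$$\dot h_i=-h_i+\sum_{j\ne i}c_{ij}J^s_{ij}\,\phi(h_j),\qquad \phi=\tanh. \tag{1}$$

The $c_{ij}$ are independent Bernoulli variables of mean $K/N$. Patterns $\eta^u$, $u\in\mathbb Z$, with independent uniform entries $\pm1$, are learned one after another. We follow the pattern $\xi=\eta^0$. It has age $s$ once $n=\lfloor sK\rfloor$ further patterns have been learned, and the weights are then

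$$J^s_{ij}=\frac AK\sum_{u\le n}e^{-(n-u)/(\tau K)}\,\eta^u_i\eta^u_j . \tag{2}$$

The weights are frozen during each recall trial. The same graph and the same patterns are used at all ages.

Two combinations of the parameters will appear:

$$a_s=Ae^{-s/\tau},\qquad g^2=A^2\tau/2 .$$

We assume throughout that the effective gain satisfies $g>1$. Statements about the network refer to the limit

$$N\to\infty,\qquad K\to\infty,\qquad K\le(\log N)^{3/2}. \tag{3}$$

This includes the scaling $K=2\log N$ simulated in Ref. [3].

Since $\phi$ is odd, the variables $\xi_ih_i$ obey Eq. (1) with $J^s_{ij}$ replaced by

$$w^s_{ij}=\frac AK\sum_{u\le n}e^{-(n-u)/(\tau K)}\,\kappa^u_{ij},\qquad \kappa^u_{ij}=\xi_i\eta^u_i\,\xi_j\eta^u_j . \tag{4}$$

Note that $\kappa^0_{ij}=1$.

## III. Dynamic mean field theory

### A. Formalism

Let $z,z'$ be jointly Gaussian standard variables, and let $\langle\cdot\rangle$ denote their average. Given a mean current $y>0$ and a variance $\Delta_0>0$, define for $0\le\Delta\le\Delta_0$

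$$C(\Delta)=\big\langle\phi(y+\sqrt{\Delta_0}\,z)\,\phi(y+\sqrt{\Delta_0}\,z')\big\rangle,\qquad \langle zz'\rangle=\Delta/\Delta_0,$$

$$F(\Delta)=g^2C(\Delta)-\Delta,\qquad I(\Delta)=\int_\Delta^{\Delta_0}F .$$

The Hermite expansion shows that $C$ is a power series with coefficients $\langle\phi^{(k)}(y+\sqrt{\Delta_0}z)\rangle^2/k!$. Its $k$th derivative is obtained by replacing $\phi$ with $\phi^{(k)}$, so $C$ is smooth up to $\Delta_0$.

We will often use the following **sign rule**. If $f$ is odd and positive on $(0,\infty)$, then so is any Gaussian smoothing $x\mapsto\langle f(x+vz)\rangle$. This follows by pairing opposite arguments of $f$ in the integral. Applied to $\phi$ and $-\phi''$, it gives $F(0)>0$ and $F''>0$.

A *retrieval state* of age $s$ is a triple $(y,\Delta_0,\Delta_1)$, with $0\le\Delta_1\le\Delta_0$, such that

$$y=a_sm,\qquad m=\langle\phi(y+\sqrt{\Delta_0}\,z)\rangle, \tag{5}$$

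$$F(\Delta_1)=0,\qquad I(\Delta_1)=0,\qquad F'(\Delta_1)\le0 . \tag{6}$$

It is a *fixed point* if $\Delta_1=\Delta_0$, and *chaotic* otherwise. These are the equations of Ref. [3], without the rescaling of $\Delta$ by $A^2$ made there. The inequality discards fixed points that are unstable to chaos.

Convexity determines the shape of $F$ under Eq. (6). We have $\Delta_1>0$, and $F>0$ on $[0,\Delta_1)$. In a chaotic state, $F$ is first negative and then positive on $(\Delta_1,\Delta_0]$, so that

$$F(\Delta_0)>0,\qquad F'(\Delta_1)<0<F'(\Delta_0). \tag{7}$$

In both cases $I>0$ except at $\Delta_1$ and $\Delta_0$.

The autocovariance $\Delta(t)$ of the currents solves

$$\ddot\Delta=-F(\Delta),\qquad \Delta(0)=\Delta_0,\qquad \dot\Delta(0)=0, \tag{8}$$

so $\dot\Delta^2=2I(\Delta)$. Define

$$\Gamma=g^2C'(\Delta_1)\le1,\qquad T=(1-\Gamma)^{-1/2},\qquad B=g^2\Delta_1C''(\Delta_1)>0 .$$

In a chaotic state, $\Delta(t)-\Delta_1$ is of order $e^{-|t|/T}$. Thus $T$ is the correlation time, in units of the neuronal time constant. At a fixed point, $T$ is the correlation time that DMFT assigns to fluctuations driven by weak white noise [8]. A subscript $s$ will indicate the age.

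### B. Transition to chaos

It is convenient to allow all real $s$ in Eq. (5).

**Theorem 1.** *For $g>1$ there are numbers $s_*<s_c$ and $\beta>0$ with the following properties.*

1. *A retrieval state exists exactly when $s<s_c$. It is unique and depends on $s$ in a locally Lipschitz way.*
2. *It is a fixed point for $s\le s_*$ and chaotic for $s>s_*$.*
3. *We have $\Gamma_{s_*}=1$ and $\Gamma_s<1$ for $s\ne s_*$, with*

$$1-\Gamma_s\sim\begin{cases}\beta\,(s_*-s),& s\uparrow s_*,\\ \tfrac12\beta\,(s-s_*),& s\downarrow s_*.\end{cases} \tag{9}$$

*Proof.* We use the variables

$$\sigma=\sqrt{\Delta_0},\qquad r=y/\sigma,\qquad d=1-\Delta_1/\Delta_0 .$$

Put $\phi_\sigma(v)=\phi(\sigma v)/\sigma$ and $c(x)=C(\sigma^2x)/\sigma^2$. For $0\le d\le1$, let

$$R(d)=\frac1{1-d/2}\int_0^1c(1-vd)\,dv,\qquad \mathcal R(\sigma,r)=\min_dR(d).$$

*Step 1: a variational principle.* We claim that Eq. (6) holds if and only if $g^2\mathcal R=1$ and $d$ minimizes $R$. We use the identities

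$$I\big(\sigma^2(1-d)\big)=\sigma^4d\,(1-d/2)\,\big(g^2R(d)-1\big),\qquad F(\sigma^2)=\sigma^2\big(g^2R(0)-1\big).$$

If Eq. (6) holds, the signs found in Sec. III A give $g^2R=1$ at $d$ and $g^2R>1$ everywhere else.

Conversely, suppose that $g^2R$ has minimum $1$ at $d$. Then $I\ge0$ and $I(\Delta_1)=0$. The case $d=1$ is impossible because $I'(0)=-F(0)<0$. For $0<d<1$, the conditions $I'(\Delta_1)=0$ and $I''(\Delta_1)\ge0$ give Eq. (6). For $d=0$ we have $F(\Delta_0)=0$, and $I\ge0$ then forces $F'(\Delta_0)\le0$.

This argument works for any $g>0$. It therefore shows that $R$ has a unique minimizer for every $(\sigma,r)$. By the envelope theorem, $\mathcal R$ is $C^1$, and its partial derivatives are those of $R$ at the minimizer.

*Step 2: the variance.* Write $c(x)=\langle f(r+\sqrt x\,z)^2\rangle$, where $f$ is the Gaussian smoothing of $\phi_\sigma$ with variance $1-x$. The sign rule applied to $ff'$ gives $\partial_rc>0$. The function $\partial_\sigma\phi_\sigma$ is odd and negative on $(0,\infty)$, and hence so is $\partial_\sigma f$. This gives $\partial_\sigma c<0$. It follows that $\partial_\sigma\mathcal R<0<\partial_r\mathcal R$.

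As $\sigma\to0$, $c(x)\to r^2+x$ uniformly, so $\mathcal R\to1+r^2>g^{-2}$. As $\sigma\to\infty$, $\mathcal R\to0$. Hence $g^2\mathcal R=1$ has a unique solution $\sigma(r)$ for each $r>0$. It is $C^1$, with $\sigma'(r)>0$.

*Step 3: the age.* Equation (5) reads

$$1/a_s=\langle\phi_\sigma(r+z)\rangle/r .$$

The right side has a negative derivative in $\sigma$, by the sign rule. It also has a negative derivative in $r$, because its numerator vanishes at $r=0$ and is strictly concave for $r>0$.

Along $\sigma(r)$, the equation therefore defines a $C^1$ function $a(r)$ with $a'(r)>0$. Moreover $a(r)\ge\max(1,\sigma r)$, which is unbounded. So $s=\tau\log(A/a(r))$ is a decreasing $C^1$ diffeomorphism from $(0,\infty)$ onto an interval $(-\infty,s_c)$. This proves existence and uniqueness.

*Step 4: the transition.* By Eqs. (6) and (7), the state is chaotic exactly when

$$\Lambda:=F'(\Delta_0)=g^2\big\langle\phi'(\sigma(r+z))^2\big\rangle-1$$

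is positive. The function $\phi'^2$ is even and has a negative derivative on $(0,\infty)$. Both partial derivatives of $\Lambda$ are therefore negative, and $d\Lambda/ds>0$. As $r\to\infty$, $\Lambda\to-1$.

Suppose that $\Lambda\le0$ for all $r$. All states are then fixed points, so

$$g^2\langle\phi_\sigma(r+z)^2\rangle=1\ge g^2\langle\phi_\sigma'(r+z)^2\rangle .$$

Let $r\to0$. If $\sigma\to0$, we obtain $g=1$. Otherwise we contradict the Gaussian Poincaré inequality, which is strict for nonlinear functions. Thus $\Lambda$ changes sign at exactly one age $s_*$. We set $\beta=d\Lambda/ds$ at that age.

*Step 5: the two slopes.* For $s\le s_*$ we have $d=0$ and $1-\Gamma=-\Lambda$. For $s>s_*$, an integration by parts in $I(\Delta_1)=0$ gives

$$2g^2\int_0^1v\,c'(1-vd)\,dv=1 . \tag{10}$$

This also holds at $s_*$, with $d=0$. The derivative of the left side in $d$ is negative and locally bounded away from zero. Hence $d$ is locally Lipschitz in $s$.

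Expanding Eq. (10) near $s_*$ gives $\Lambda=\tfrac23g^2c''(1)\,d+O(d^2)$. Consequently

$$1-\Gamma=-\Lambda+g^2c''(1)\,d+O(d^2)=\Lambda/2+O(\Lambda^2).$$

This proves Eq. (9). ∎

The proof gives $s_*=\tau\log(A/a_*)$, where $a_*$ depends only on $g$. The onset therefore occurs at a positive age whenever $A>a_*(g)$.

### C. Correlation between two ages

Averaging over the temporal fluctuations replaces $\phi$ by

$$\bar\phi_s(x)=\big\langle\phi\big(x+\sqrt{\Delta_{0s}-\Delta_{1s}}\,z\big)\big\rangle .$$

Write the time-averaged current of a neuron, multiplied by $\xi_i$, as $y_s+\sqrt{\Delta_{1s}}\,Z_s$. Its time-averaged rate, normalized to unit mean square, is then $f_s(Z_s)$, where

$$f_s(z)=\frac{g}{\sqrt{\Delta_{1s}}}\;\bar\phi_s\big(y_s+\sqrt{\Delta_{1s}}\,z\big).$$

Let $b_k(s)$ be the coefficients of $f_s$ in the orthonormal Hermite basis. For $\langle zz'\rangle=x$, define

$$G_{ss'}(x)=\langle f_s(z)f_{s'}(z')\rangle=\sum_{k\ge0}b_k(s)\,b_k(s')\,x^k .$$

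On $[0,1]$ we have $G_{ss}(x)=g^2C_s(x\Delta_{1s})/\Delta_{1s}$. Thus $G_{ss}''>0$ there, and

$$G_{ss}(1)=1,\qquad G_{ss}'(1)=\Gamma_s,\qquad G_{ss}''(1)=B_s .$$

The random parts of the weights at two ages have correlation $e^{-|s-s'|/\tau}$. This suggests the following equation for the correlation $q(s,s')$ between $Z_s$ and $Z_{s'}$:

$$q=e^{-|s-s'|/\tau}\,G_{ss'}(q). \tag{11}$$

We take Eq. (11) as the definition of $q$, and derive it from the network in Sec. V.

The equation has exactly one root in $[-1,1]$. Indeed, the Cauchy–Schwarz inequality gives $|G_{ss'}|\le1$ and

$$|G_{ss'}'(x)|^2\le G'_{ss}(|x|)\,G'_{s's'}(|x|)<1\qquad\text{for }|x|<1 .$$

The root is positive because $G_{ss'}(0)>0$, and $q(s,s)=1$.

Section V also shows that $q$ is positive semidefinite. From now on, $Z_s$ denotes the centered Gaussian process with covariance $q$. The correlation between the rate patterns at two ages is

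$$P(s,s')=\langle f_s(Z_s)f_{s'}(Z_{s'})\rangle=e^{|s-s'|/\tau}\,q(s,s'). \tag{12}$$

## IV. Drift of an aging memory

### A. The drift law

**Theorem 2.** *Let $g>1$. Uniformly for $s$ in a compact subset of $[0,s_c)$, as $\delta\downarrow0$,*

$$1-q(s,s+\delta)=\big(1+O(\sqrt\delta)\big)\,\frac{\sqrt{(1-\Gamma_s)^2+2B_s\delta/\tau}-(1-\Gamma_s)}{B_s}. \tag{13}$$

*At every age $s\ne s_*$ in $[0,s_c)$, the drift rate is*

$$\lim_{\delta\downarrow0}\frac{1-P(s,s+\delta)}{\delta}=\frac{T_s^2-1}{\tau}. \tag{14}$$

*If $s_*>0$, the following also hold, with $B_*=B_{s_*}$.*

1. *The drift rate is asymptotic to $1/(\beta\tau|s-s_*|)$ as $s\uparrow s_*$, and to $2/(\beta\tau|s-s_*|)$ as $s\downarrow s_*$.*
2. *At the onset, $1-P(s_*,s_*\pm\delta)\sim\sqrt{2\delta/(B_*\tau)}$.*
3. *The process $v\mapsto\delta^{-1/4}(Z_{s_*+\delta v}-Z_{s_*})$ converges in finite-dimensional distributions to a fractional Brownian motion of Hurst index $1/4$. Its increments have variance $\sqrt{8|v-v'|/(B_*\tau)}$.*

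*Proof.* Put $s'=s+\delta$ and $x=1-q(s,s')$. The function $\bar\phi_s$ is Lipschitz in its argument. By the heat equation it is also Lipschitz in the variance $\Delta_{0s}-\Delta_{1s}$. Theorem 1 therefore gives

$$\sum_k\big(b_k(s)-b_k(s')\big)^2=\big\langle(f_s(z)-f_{s'}(z))^2\big\rangle=O(\delta^2).$$

It follows that $G_{ss'}=\frac12(G_{ss}+G_{s's'})+O(\delta^2)$ uniformly on $[0,1]$. Equation (11) becomes

$$(e^{\delta/\tau}-1)(1-x)=\tfrac12(G_{ss}+G_{s's'})(1-x)-(1-x)+O(\delta^2), \tag{15}$$

where $G_{ss}+G_{s's'}$ is evaluated at $1-x$.

On compact sets of ages, $G''_{ss}$ is bounded below by a positive constant and $G'''_{ss}$ is bounded. Since $\Gamma_s\le1$, the difference $G_{ss}(1-x)-(1-x)$ is at least a constant times $x^2$. Equation (15) thus implies $x=O(\sqrt\delta)$. Taylor expansion at $1$, together with the Lipschitz continuity of $\Gamma_s$ and $B_s$, now gives

$$(1-\Gamma_s)\,x+\tfrac12B_sx^2=\frac\delta\tau\big(1+O(\sqrt\delta)\big).$$

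The positive root is an increasing concave function of the right side and vanishes with it. Its relative error is therefore at most that of the right side. This proves Eq. (13).

By Eq. (12), $1-P=x-\delta/\tau+O(\delta^{3/2})$. For $s\ne s_*$ we have $x\sim T_s^2\delta/\tau$, which gives Eq. (14). Statement 1 follows from Eq. (9).

Finally, consider two distinct ages $s_*+\delta v$ and $s_*+\delta v'$. At both, $1-\Gamma=O(\delta)$. Equation (13) then gives

$$1-P\sim1-q\sim\sqrt{2\delta|v-v'|/(B_*\tau)} .$$

This proves statement 2. It also proves statement 3, because the increments of $Z$ are Gaussian with variance $2(1-q)$. ∎

The fading of the memory trace changes $f_s$, but this enters Eq. (15) only at higher order. At leading order the drift comes from the newly stored patterns, whose effect on the currents is amplified by the factor $T_s^2$.

### B. High gain

By Eq. (14), a memory whose fluctuations become faster also drifts more slowly. Reference [3] predicts that fluctuations become faster with age, and Eq. (9) agrees with this trend just after the onset. The prediction does not hold for all parameters. It can fail even between two states that satisfy the condition of Ref. [3] for stability against recent memories,

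$$A\,\big\langle\phi'(y_s+\sqrt{\Delta_{0s}}\,z)\big\rangle<1 . \tag{16}$$

**Proposition.** *Let $\tau=0.93$. For all sufficiently large $A$, there are chaotic retrieval states of ages $0<s_1<s_2$, both satisfying Eq. (16), with $T_{s_1}<2<T_{s_2}$.*

*Proof.* Let $s_1$ and $s_2$ correspond to $r=1$ and $r=2^{-1/2}$ in the proof of Theorem 1. Then $s_1<s_2$. At fixed $r$, $\sigma\to\infty$ as $A\to\infty$. Hence $\sigma^2c$ converges uniformly to $c_\infty(x)=\langle\operatorname{sgn}(r+z)\operatorname{sgn}(r+z')\rangle$, for which

$$c_\infty'(x)=\frac2\pi\,\frac{p(x)}{\sqrt{1-x}},\qquad p(x)=\frac{e^{-r^2/(1+x)}}{\sqrt{1+x}} .$$

By convexity, the derivatives converge locally uniformly on $(0,1)$.

Step 1 of that proof applies to $c_\infty$. The corresponding ratio $R_\infty$ has a unique minimizer $d$, which lies in $(0,1)$ because $c_\infty'(1^-)=\infty$. The minimizers at finite $A$ converge to $d$, so both states are eventually chaotic. Put $b=R_\infty(d)$. Then $\sigma^2/g^2\to b$ and $\Gamma\to c_\infty'(1-d)/b$. Equation (10) for $c_\infty$ gives

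$$\frac1\Gamma\to2\int_0^1\sqrt v\;\frac{p(1-vd)}{p(1-d)}\,dv .$$

On $[0,1]$, the function $p$ is strictly increasing for $r=1$ and strictly decreasing for $r=2^{-1/2}$. The limit is therefore above $4/3$ in the first case and below $4/3$ in the second. This gives $T_{s_1}<2<T_{s_2}$.

It remains to check the age and the stability. We have $b\le R_\infty(0)=1$. For both values of $r$ we have $p\le e^{-1/2}$, so

$$b\ge\frac{1-0.515\sqrt d}{1-d/2}\ge0.84 .$$

The last inequality holds because $0.16-0.515v+0.42v^2$ has negative discriminant. Equation (5) now gives

$$e^{-2s_1/\tau}\to\frac{b\tau/2}{\operatorname{erf}(2^{-1/2})^2}\le\frac{0.465}{0.466}<1 .$$

The square of the left side of Eq. (16) tends to

$$\frac{(2/\pi)\,e^{-r^2}}{b\tau/2}\le\frac{0.387}{0.390}<1 .\qquad ∎$$

## V. Drift in the network

### A. Recall trials

A *trial* at age $s$ consists of an initial condition for Eq. (1) and an observation window $[t_0,t_0+L]$. The numbers $t_0\ge0$ and $L$ do not depend on $N$.

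We require $|h_i(0)|\le L$, and we require the initial condition to be *local*. This means that $\xi_ih_i(0)$ is obtained by applying a common measurable rule to the presynaptic neighborhood of $i$, of some fixed depth $\ell$. The rule may use the signs $\kappa^u$ on the edges, and auxiliary i.i.d. random marks attached to the neurons. It may depend on $N$. A cue proportional to $\xi$, with or without bounded independent noise, is local with $\ell=0$.

Define the overlap, the autocorrelation and the time-averaged rates by

$$m^N(t)=\frac1N\sum_i\xi_i\phi(h_i(t)),\qquad C^N(t,t')=\frac1N\sum_i\phi(h_i(t))\,\phi(h_i(t')),$$

$$\nu_i=\frac1L\int_{t_0}^{t_0+L}\phi(h_i(t))\,dt .$$

The trial is *$\epsilon$-stationary* if $L\ge1/\epsilon$ and, for all $t,t'$ in the window,

$$\limsup_N\mathbb E\,|m^N(t)-m_s|\le\epsilon,\qquad \limsup_N\mathbb E\,\big|C^N(t,t')-C_s(\Delta_s(t-t'))\big|\le\epsilon . \tag{17}$$

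Equation (17) says that the trial displays the statistics computed in Ref. [3]. It assumes nothing about the relation between different trials.

**Theorem 3.** *Assume $g>1$ and the limit (3).*

*(a) For every $s\in[0,s_c)$ and every $\epsilon>0$, there is an $\epsilon$-stationary trial at age $s$.*

*(b) Fix ages $s_1,\dots,s_k\in[0,s_c)$, not necessarily distinct, and a continuous function $\Psi$ on $[-1,1]^k$. Put $\rho_s=\bar\phi_s(y_s+\sqrt{\Delta_{1s}}Z_s)$. There is a function $\omega(\epsilon)$, tending to zero with $\epsilon$, such that any $\epsilon$-stationary trials at these ages satisfy*

$$\limsup_N\mathbb E\,\Big|\frac1N\sum_i\Psi(\xi_i\nu_i^1,\dots,\xi_i\nu_i^k)-\big\langle\Psi(\rho_{s_1},\dots,\rho_{s_k})\big\rangle\Big|\le\omega(\epsilon).$$

In particular, the cosine of the angle between two measured rate vectors tends in probability to $P(s,s')$, when $N\to\infty$ and then $\epsilon\to0$. Since $P(s,s)=1$, all stationary trials at one age give the same pattern in this limit, also in the chaotic phase. The drift is thus a property of the memory and does not depend on how the trials are prepared.

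### B. Reduction to a tree

Consider a rooted tree in which each vertex has a Poisson number of children, with mean $K$. Each vertex carries an independent mark. Each edge carries independent uniform signs $\kappa^u$, $u\ne0$, and the weights (4). For a function $X$ of the tree, let $X_j$ be its value on the subtree of the $j$th child of the root. Define

$$W_sX=\sum_jw^s_jX_j .$$

**Lemma 1.** *For square-integrable $X$ and $Y$, as $K\to\infty$,*

$$\mathbb E[W_sX]=(a_s+o(1))\,\mathbb EX,\qquad \operatorname{Cov}(W_sX,W_{s'}Y)=\big(g^2e^{-|s-s'|/\tau}+o(1)\big)\,\mathbb E[XY].$$

*The errors do not depend on $X$ or $Y$, so the $L^2$ operator norm of $W_s$ is bounded by a constant $M$.*

*Any finite vector of variables $W_{s_l}X^l$ with $|X^l|\le2$ is independent of the mark of the root. On test functions with three bounded derivatives, its law differs by $O(K^{-1/2})$ from the Gaussian law with the same mean and covariance, uniformly in the $X^l$.*

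On the tree, a trial is the solution of

$$h(t)=e^{-t}h(0)+W_s\psi(t),\qquad \psi(t)=\int_0^te^{-(t-t')}\phi(h(t'))\,dt' . \tag{18}$$

Picard iteration in $L^2$ gives a unique solution, and converges at a rate independent of $K$.

**Lemma 2.** *Take finitely many trials and a bounded, uniformly continuous functional of their paths on a finite time interval. In the limit (3), the average of this functional over the paths $\xi_ih_i$ of the network, minus its expectation on the tree, tends to zero in $L^1$.*

Both lemmas are proved in Appendix A. Part (a) of Theorem 3 is proved in Appendix B.

### C. Uniqueness of the time-averaged pattern

*Proof of Theorem 3(b).* By Lemma 2 we may work on the tree, where Eq. (17) holds for the corresponding expectations. We write $\simeq$ for equality up to an error whose upper limit in $N$ tends to zero with $\epsilon$, uniformly over the trials. The quantities in Eq. (17) are bounded, so its estimates may be integrated over time.

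Consider one trial. Let $\nu$ be its time-averaged rate, and put $U=W_s\nu$. Take $t\in[t_0+\sqrt L,\,t_0+L]$. Then $|e^{-t}h(0)|\le Le^{-\sqrt L}$, and times before $t_0$ contribute at most $e^{-\sqrt L}$ to $\psi(t)$.

Equation (8) implies

$$\Delta_{0s}=\frac{g^2}2\int_{\mathbb R} e^{-|t|}\,C_s(\Delta_s(t))\,dt .$$

Also, $g^2C_s(\Delta_s(t))-\Delta_{1s}$ is integrable in $t$. Equation (17) therefore gives

$$\mathbb E\psi(t)\simeq\mathbb E\nu\simeq m_s,\qquad g^2\,\mathbb E\psi(t)^2\simeq\Delta_{0s},\qquad g^2\,\mathbb E[\psi(t)\nu]\simeq g^2\,\mathbb E\nu^2\simeq\Delta_{1s}.$$

By Lemma 1, the pair $(h(t),U)$ is close in law to $(U_*+\sqrt{\Delta_{0s}-\Delta_{1s}}\,z,\;U_*)$. Here $U_*$ is Gaussian with mean $y_s$ and variance $\Delta_{1s}$, and is independent of $z$. It follows that

$$\mathbb E\big[\phi(h(t))\,\bar\phi_s(U)\big]\simeq\mathbb E\,\bar\phi_s(U)^2\simeq\Delta_{1s}/g^2 .$$

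Average over $t$, and note that the omitted fraction of the window is $L^{-1/2}$. We obtain

$$\mathbb E\big(\nu-\bar\phi_s(U)\big)^2\simeq0 . \tag{19}$$

Now consider all $k$ trials. By Lemma 1, the variables $(U-y_s)/\sqrt{\Delta_{1s}}$ are close in law to a centered Gaussian vector with unit variances. Let $x$ be the correlation coefficient of two of them, of ages $s$ and $s'$. Lemma 1 and Eq. (19) give

$$x\simeq e^{-|s-s'|/\tau}\,\frac{g^2\,\mathbb E[\nu\nu']}{\sqrt{\Delta_{1s}\Delta_{1s'}}}\simeq e^{-|s-s'|/\tau}\,G_{ss'}(x).$$

Equation (11) has only one root in the compact interval $[-1,1]$, so $x\simeq q(s,s')$. By part (a), the matrix $q(s_l,s_{l'})$ is therefore a limit of correlation matrices, and is positive semidefinite. The claim follows from Eq. (19) and the uniform continuity of $\Psi$. ∎

## VI. Discussion

A single quantity, $1-\Gamma_s$, controls both the fluctuations within a trial and the drift between trials. It vanishes at the onset of chaos and at no other age at which a retrieval state exists. Chaos itself is what restores a finite drift rate. The unstable fixed points beyond $s_*$ would have $G'_{ss}(1)>1$. Temporal fluctuations smooth the transfer function enough to bring this slope back below one.

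### A. Relation with other models of drift

The closest earlier work on drift is that of Devalle et al. [7]. They proposed that drift follows from ongoing memory storage, and fitted a model with synaptic turnover in its inputs to hippocampal recordings. Drift has also been obtained from noisy representation learning [9], and studied numerically in continually trained networks [10] and in critical spiking networks [11]. To our knowledge, the relation (14) and the singularity in Theorem 2 are new.

### B. Relation with other chaotic networks

The single-age equations are those of Refs. [3–5]. Amplification of input signals near the edge of chaos was analyzed by Toyoizumi and Abbott [12]. The expansion behind Eq. (9) is of the kind used by Kadmon and Sompolinsky [13]. Equation (11) is a relative of the correlation map of deep random networks [14], and comparing two systems with correlated couplings is the standard setting of disorder chaos in spin glasses [15].

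The proofs use the tree reduction of Derrida, Gardner and Zippelius [16] and the iteration of Bolthausen [17]. Step 2 of Theorem 1 is in the spirit of the Latała–Guerra uniqueness argument [18]. Mean field limits on finite time intervals are classical [19], but they do not by themselves produce a stationary chaotic trajectory. Appendix B supplies one for each chaotic retrieval state.

### C. Limitations

We have not proved that a simple cue relaxes to the stationary state. Reference [3] supports this by simulation when Eq. (16) holds, and Theorem 3 applies whenever it happens. We use the word "chaotic" in the mean field sense $\Delta_1<\Delta_0$, and prove nothing about Lyapunov exponents.

The window is fixed as $N\to\infty$, so Theorem 3 does not address the later escape to a recent memory. Its physical relevance is to ages that satisfy Eq. (16). According to the numerical results of Ref. [3], the onset $s_*$ is such an age for $A=10$ and $0.34<\tau<0.68$.

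The limit $\delta\to0$ is taken last. We have not estimated how finite $K$ or a finite window rounds the singularity, and we have not treated denser networks.

### D. Experimental predictions

The model makes three predictions for recordings that follow the same neurons while a memory ages.

1. Memories with slower delay-period fluctuations drift faster. The forgetting time cancels in the ratio of the drift rates of two memories, which is $(T_1^2-1)/(T_2^2-1)$.
2. Drift peaks at the age at which internally generated fluctuations first appear.
3. At that age, successive changes partly undo each other. By Theorem 2, the cosine between two consecutive displacements of the normalized rate vector, over equal short age intervals, tends to $2^{-1/2}-1\approx-0.29$. At every other age it tends to zero.

## Appendix A: The tree limit

*Proof of Lemma 1.* The signs on an edge are independent of the subtree below it. Hence $W_sX$ is a compound Poisson sum, and it does not involve the mark of the root. Its mean is $K\,\mathbb Ew^s\,\mathbb EX$, and its covariance with $W_{s'}Y$ is $K\,\mathbb E[w^sw^{s'}]\,\mathbb E[XY]$. For $n=\lfloor sK\rfloor\le n'=\lfloor s'K\rfloor$, Eq. (4) gives

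$$K\,\mathbb Ew^s=Ae^{-n/(\tau K)},\qquad K\,\mathbb E[w^sw^{s'}]=\frac{A^2}K\,\frac{e^{-(n'-n)/(\tau K)}}{1-e^{-2/(\tau K)}} .$$

These have the stated limits.

Khintchine's inequality gives $\mathbb E|w^s|^3=O(K^{-3/2})$. Split the Poisson sum into $\lceil K\rceil$ i.i.d. parts. For bounded $X^l$, each part has centered third absolute moment $O(K^{-3/2})$. Replacing the parts one at a time by Gaussians, as in Lindeberg's method, costs $O(K^{-1/2})$ in total. ∎

*Proof of Lemma 2.* Work with the variables $\xi_ih_i$. Let $h^{[k]}$ be the $k$th Picard iterate, starting from $h^{[0]}(t)=e^{-t}h(0)$. The function $\phi$ is bounded by one and is 1-Lipschitz. Induction therefore gives, on the network and on the tree,

$$\sup_{t'\le t}\big|h_i(t')-h_i^{[k-1]}(t')\big|\le\frac{t^k}{k!}\sum_{\pi}\prod_{e\in\pi}|w^s_e| . \tag{A1}$$

The sum runs over directed walks $\pi$ of length $k$ that end at $i$.

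There is a constant $M_1$ such that $K\,\mathbb E|w^s|\le M_1\sqrt K$. On the tree, the right side of Eq. (A1) therefore has expectation at most $(M_1t\sqrt K)^k/k!$. This tends to zero for $k=\lceil3M_1t\sqrt K\rceil$.

Both the iterate and the bound depend only on the presynaptic neighborhood of depth $k+\ell$. By Eq. (3), $\sqrt K\log K=o(\log N)$. This neighborhood thus has expected size at most $2K^{k+\ell}=N^{o(1)}$.

Explore the neighborhoods of two given neurons. With probability tending to one, they contain at most $N^{1/4}$ vertices and no vertex is met twice. Each binomial degree can be coupled to a Poisson degree with error $O(K/N)$. On a forest the edge signs $\kappa^u$, $u\ne0$, are independent and uniform, because they are products of independent uniform vertex signs. The two labelled neighborhoods can therefore be coupled to two independent trees with probability tending to one.

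By Eq. (A1), the paths of the two neurons are then uniformly close, in probability, to the paths of two independent roots. The mean of the network average thus differs by $o(1)$ from the tree expectation, and its variance tends to zero. ∎

## Appendix B: Construction of stationary trials

We prove Theorem 3(a). We work on the tree at a fixed age and drop the subscript $s$. The idea is to drive the network with external noise and then replace this noise gradually by recurrent input. The noise is chosen so that the statistics stay stationary throughout, and so no stability estimate is needed.

*Step 1: the static part.* Let $U^0=y+\sqrt{\Delta_1}\,z$, where $z$ is a mark of the root. Define $U^{j+1}=W\bar\phi(U^j)$.

By Lemma 1 and induction, any finite set of the $U^j$ converges, in law and in second moments, to a Gaussian vector. Its entries have mean $y$ and variance $\Delta_1$. The limiting correlation $x_j$ of $U^j$ and $U^{j+1}$ satisfies

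$$x_0=0,\qquad x_{j+1}=G_{ss}(x_j).$$

The function $G_{ss}$ is increasing on $[0,1]$, and its only fixed point is $1$. Hence $x_j\to1$, also when $s=s_*$. For $U=U^k$ we obtain

$$\lim_{K\to\infty}\|U-W\bar\phi(U)\|_2^2=2\Delta_1(1-x_k), \tag{B1}$$

which is small for large $k$. For a fixed-point state, set $v(t)=0$ and go to Step 5.

*Step 2: a noisy version of the chaotic autocovariance.* Put $v_0=\Delta_0-\Delta_1$ and

$$H(x)=g^2C(\Delta_1+x)-\Delta_1 .$$

On $[0,v_0]$, $H$ is a power series with nonnegative coefficients and $H(0)=0$. For $0\le\theta\le1$, let $D_\theta=v_0\sqrt{1-\theta^2}$. Let $\gamma_\theta$ be the even function that solves, for $t>0$,

$$\ddot\gamma=\gamma-\theta^2H(\gamma),\qquad \gamma(0)=v_0,\qquad \dot\gamma(0^+)=-D_\theta .$$

Conservation of energy and Eq. (6) give

$$\dot\gamma^2=\gamma^2-2\theta^2\int_0^\gamma H=(1-\theta^2)\gamma^2+2\theta^2I(\Delta_1+\gamma).$$

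This expression is positive on $(0,v_0)$ and decreases with $\theta$. Thus $0<\gamma_\theta(t)\le\gamma_1(t)=\Delta(t)-\Delta_1$, which decays exponentially. Continuous dependence for the differential equation and dominated convergence show that $H_\theta(t):=H(\gamma_\theta(t))$ depends continuously on $\theta$ in $L^1(\mathbb R)$.

In the sense of distributions, with $\delta_0$ the Dirac mass,

$$(1-\partial_t^2)\gamma_\theta=\theta^2H_\theta+2D_\theta\,\delta_0 . \tag{B2}$$

We claim that $\gamma_\theta$ is positive semidefinite for every $\theta<1$. The set of such $\theta$ is closed in $[0,1)$. It contains $0$, since $\gamma_0=v_0e^{-|t|}$.

The set is also open. If $\gamma_\theta$ is positive semidefinite, so is $H_\theta$, by the Schur product theorem. The Fourier transform of the right side of Eq. (B2) is then at least $2D_\theta>0$. By continuity in $L^1$, it stays positive at all frequencies for nearby $\theta$. This proves the claim.

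*Step 3: the external noise.* Fix $\theta<1$. Let $\alpha(t)$ equal $0$ for $t\le-S$ and $\pi/2$ for $t\ge0$, and be linear in between. Consider the kernel

$$\mathcal N(t,t')=2D_\theta\,\delta_0(t-t')+\theta^2\big[1-\sin\alpha(t)\sin\alpha(t')\big]H_\theta(t-t').$$

The bracket equals

$$\cos\alpha(t)\cos\alpha(t')+\big[1-\cos(\alpha(t)-\alpha(t'))\big].$$

The first term contributes a positive semidefinite kernel. By Young's inequality, the second contributes an operator on $L^2(\mathbb R)$ of norm at most

$$\frac{\pi^2}{8S^2}\int t^2H_\theta(t)\,dt .$$

This is below $2D_\theta$ for large $S$. Then $\mathcal N$ is a bounded nonnegative operator, and so it is the covariance of a centered Gaussian noise $\zeta$.

The filtered noise $\chi(t)=\int_{-\infty}^te^{-(t-t')}\zeta(t')\,dt'$ has a continuous version. We attach an independent copy of it to every vertex as a further mark. On $t\ge0$ the noise $\zeta$ is white, so

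$$\|\chi(t)-e^{-t}\chi(0)\|_2^2\le D_\theta\qquad(t\ge0). \tag{B3}$$

*Step 4: the fluctuating part.* For $t\ge-S$, define $v(t)$ by

$$v(t)=\chi(t)+WY(t),\qquad Y(t)=\theta\int_{-S}^te^{-(t-t')}\sin\alpha(t')\,\tilde\phi(t')\,dt', \tag{B4}$$

where $\tilde\phi(t)=\phi(U+v(t))-\bar\phi(U)$. Picard iteration in $L^2$ solves this equation on finite intervals, at a rate independent of $K$. We claim that $v$ converges in finite-dimensional distributions, and in second moments, to a centered stationary Gaussian process with covariance $\gamma_\theta$, independent of $U^0,\dots,U^k$.

Since $|Y|\le2$, Lemma 1 shows that the variables $U^j$ and $v(t)$ are jointly asymptotically Gaussian. The process $v$ is independent of $U^0$. Up to errors $o(1)$, the remaining moments satisfy

$$\mathbb Ev(t)=a\,\mathbb EY(t),\qquad \operatorname{Cov}(v(t),U^j)=g^2\,\mathbb E\big[Y(t)\bar\phi(U^{j-1})\big],$$

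$$\operatorname{Cov}(v(t),v(t'))=\mathbb E[\chi(t)\chi(t')]+g^2\,\mathbb E[Y(t)Y(t')] .$$

By Lemma 1, the expectations of $\tilde\phi$ and of its products may be evaluated under the Gaussian law, with a further uniform error $o(1)$. This closes the system.

The claimed limit solves the closed system. Under that law, $\tilde\phi(t)$ has conditional mean zero given the $U^j$, so the first two right sides vanish. Also $g^2\,\mathbb E[\tilde\phi(t)\tilde\phi(t')]=H_\theta(t-t')$. The third right side is therefore obtained by filtering, in both times, the kernel

$$\mathcal N(t,t')+\theta^2\sin\alpha(t)\sin\alpha(t')\,H_\theta(t-t')=2D_\theta\,\delta_0(t-t')+\theta^2H_\theta(t-t').$$

By Eq. (B2), the result is $\gamma_\theta(t-t')$.

Gaussian expectations of functions with bounded first and second derivatives are Lipschitz in the mean and covariance. Let $e(t)$ be the largest deviation of the above moments from their claimed limits, over times up to $t$. Then $e(t)\le M_2\int_{-S}^te+o(1)$ for a constant $M_2$. Gronwall's inequality proves the claim.

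*Step 5: release of the network.* Put $X(t)=U+v(t)$. In the chaotic case, Eq. (B4) shows that for $t\ge0$, $X$ satisfies Eq. (18) up to the residual

$$(1-e^{-t})\big(U-W\bar\phi(U)\big)+\big(\chi(t)-e^{-t}\chi(0)\big)-(1-\theta)\,W\!\int_0^te^{-(t-t')}\tilde\phi(t')\,dt' .$$

By Eqs. (B1) and (B3), its $L^2$ norm is at most

$$\mathcal E=\sqrt{2\Delta_1(1-x_k)}+\sqrt{D_\theta}+2M(1-\theta)+o(1).$$

This bound does not depend on $S$. For a fixed-point state, only the first term of the residual is present.

Let $h(0)$ be a Picard iterate of fixed order for $X(0)$, truncated to $[-L,L]$. It depends on a fixed number of generations of the tree, so it is a local initial condition. Let $h(t)$ be the solution of the noiseless equation (18) that starts from it. Gronwall's inequality gives

$$\sup_{0\le t\le L}\|h(t)-X(t)\|_2\le e^{ML}\big(\|h(0)-X(0)\|_2+\mathcal E\big).$$

We now choose the parameters in order.

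1. The limiting law of $X(0)$ is Gaussian with mean $y$ and variance $\Delta_0$, whatever the other parameters. The limiting truncation error thus decays like a Gaussian in $L$. Choose $L\ge1/\epsilon$ so large that this error, multiplied by $e^{ML}$, is small.
2. Choose $k$ large and $\theta$ close to $1$, so that $e^{ML}\mathcal E$ is small and $\gamma_\theta$ is close to $\gamma_1$ on $[0,L]$.
3. Choose $S$ as in Step 3.
4. Choose the order of the Picard iterate so large that its error, multiplied by $e^{ML}$, is small.

For large $K$ and $t,t'\in[0,L]$, the expectations $\mathbb E\phi(h(t))$ and $\mathbb E[\phi(h(t))\phi(h(t'))]$ are then within $\epsilon$ of $m$ and $C(\Delta(t-t'))$. Lemma 2 transfers these bounds to the network and gives Eq. (17) with $t_0=0$. ∎
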